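\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumptions}{Assumptions}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{The Kolmogorov Equation in a Hilbert Space with Arbitrary Terminal Data: Deep-H-Onets of Polynomial Size and a Hardy--Ramanujan Law}
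\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the semilinear Kolmogorov equation of a parabolic SPDE with additive noise in space dimension $d$. Castro \cite{Castro} approximated such equations by Deep-H-Onets, and left open whether the complexity must grow exponentially in the inverse of the accuracy $\eps$. We prove that it is polynomial at any positive distance $\tau$ from the terminal time, \emph{with no regularity assumption on the terminal condition}. The Lipschitz nonlinearity may depend on the state and on the gradient, and only the coefficients of the equation have to be representable by networks. One network of size $\eps^{-C}$ serves all terminal conditions. These enter through a latent vector of $\eps^{-o(1)}$ bits, which is computed from polynomially many point values. For data in the unit ball of $L^2$, the optimal number of bits is $\exp(\Theta(\log(1/\eps)^{d/(d+2)}))$, whatever the nonlinearity. If the nonlinearity does not involve the gradient, we find the exact constant, which comes from the asymptotics of partitions. In contrast, every linear method may need $\exp(c\log(1/\eps)^{1+d/2})$ basis functions.
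\end{abstract}

\tableofcontents

\section{Introduction}

Let $H$ be a separable Hilbert space and $T>0$. The subject of this paper is the Kolmogorov equation
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
\partial_tu(t,x)+\mathcal L[u](t,x)+\psi\big(t,x,u(t,x),B^*\nabla u(t,x)\big)&=0,&&(t,x)\in[0,T)\times H,\\
u(T,x)&=\phi(x),&&x\in H,
\end{aligned}\right.
\end{equation}
where $\mathcal L[u]=\ip{Ax+BG(x),\nabla u}+\frac12\operatorname{tr}(BB^*\nabla^2u)$. The operator $A$ is self-adjoint and obeys Weyl's law in dimension $d$, the operator $B$ commutes with $A$, and $G$ is Lipschitz. The exact hypotheses are in Assumptions \ref{ass:AB} and \ref{ass:model}. The model case is the Hamilton--Jacobi--Bellman equation of a controlled stochastic reaction--diffusion equation, see \cite{FGS}. With $W$ a cylindrical Wiener process, \eqref{eq:pde} corresponds to the forward-backward system \cite{FT}
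\begin{align}
dX_s&=\big(AX_s+BG(X_s)\big)ds+B\,dW_s,\qquad X_t=x,\label{eq:fwd}\\
Y_s&=\phi(X_T)+\int_s^T\psi(r,X_r,Y_r,Z_r)dr-\int_s^T\ip{Z_r,dW_r}.\label{eq:bwd}
\end{align}

\medskip

Castro \cite{Castro} carried the deep backward scheme of Hur\'e, Pham and Warin \cite{HPW} over to Hilbert spaces. His approximators, called Deep-H-Onets, read finitely many coordinates of $x$ and feed them to a ReLU network. He proved that they are dense in $L^2$ and that the scheme is consistent. In his closing comments he observes that, in this setting, avoiding the curse of dimensionality means avoiding exponential growth in $1/\eps$, and that his results do not decide whether this is possible. Cohen, de Feo, Hebner and Sirignano \cite{CFHS} have since proved universal approximation theorems for the same architecture that apply to fully nonlinear equations. These are also qualitative.

\medskip

In $\R^N$, networks of size polynomial in $N$ and $1/\eps$ are known for semilinear heat equations \cite{HJKN}, including some with gradient dependence \cite{NN}. They emulate multilevel Picard approximations \cite{HJKNW,HJK}. A new Monte Carlo method \cite{BDFJK} computes point values at polynomial cost for a larger class of gradient nonlinearities. These network theorems transfer a property from the data to the solution: they assume that $\phi$ already has small networks. In a Hilbert space this is a severe assumption. General Lipschitz or $C^k$ functionals need exponentially many parameters or bits \cite{LS,Lan}. Algebraic rates in infinite dimension have therefore relied on holomorphy \cite{SZ} or on special structure of the data \cite{FK}.

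\medskip

We show that for \eqref{eq:pde} no such assumption on $\phi$ is needed. Errors are measured in $L^2(\mu)$, where $\mu$ is the invariant Gaussian measure of the linear part of \eqref{eq:fwd}. Fix $\tau\in(0,T]$ and write $\ell=\log(1/\eps)$.
\begin{itemize}
\item \textbf{Polynomial size} (Theorem \ref{MT1}). Suppose that $\psi$ and $G$ can be approximated by networks at a polynomial rate. For $t\le T-\tau$ there is one Deep-H-Onet $\hat u_t(\theta,x)$ of size $\eps^{-C}$ such that, for \emph{every} Borel function $|\phi|\le1$, the solution $u(t,\cdot)$ is within $\eps$ of some $\hat u_t(\theta,\cdot)$. The vector $\theta$ has $\eps^{-o(1)}$ bits and is found at polynomial cost. If $G=0$, the result holds on the unit ball of $L^2(\mu)$ and covers $B^*\nabla u$ as well.

\item \textbf{The optimal number of bits} (Theorem \ref{MT2}). Let $G=0$, and let $\mathcal H(\eps)$ be the $\eps$-entropy of $\{u(T-\tau,\cdot):\norm{\phi}_{L^2(\mu)}\le1\}$. For every $\psi(t,x,y)$ that is Lipschitz in $y$,
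\begin{equation}\label{eq:law}
\log\mathcal H(\eps)\sim c_*\,(\ell/\tau)^{d/(d+2)}\qquad(\eps\to0),
\end{equation}
with the explicit constant $c_*$ of \eqref{eq:cstar}. If $\psi$ depends on the gradient, the same upper bound holds, and the lower bound holds up to an explicit constant factor.

\item \textbf{Linear methods fail} (Theorem \ref{MT3}). For an explicit $\psi$ covered by Theorem \ref{MT1}, any linear space that approximates all these solutions has dimension at least $\exp(c\,\ell^{1+d/2})$. This includes Hermite expansions, Galerkin spaces and any fixed set of features.
\end{itemize}
To our knowledge, these are the first polynomial size bounds and the first entropy asymptotics for nonlinear Kolmogorov equations in infinite dimension with unrestricted terminal data.

\medskip

For $\psi=0$, \eqref{eq:law} amounts to counting eigenvalues, which is a partition problem. For a Lipschitz $\psi$ spectral truncation does not work: the nonlinearity keeps producing high modes, and Theorem \ref{MT3} shows that they cannot be discarded. Our method regenerates them instead. We run the full nonlinear equation from the terminal condition \emph{zero}, and at $O(\ell)$ instants we correct its low Hermite modes. The resulting function reaches the true solution up to $\eps$, and it involves $\phi$ only through the corrections. We then evaluate it by a multilevel Picard recursion and turn the recursion into a network.

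\medskip

Several ingredients have a history. That low modes determine a dissipative flow goes back to Foias and Prodi \cite{FP}. The squeezing property is used for covering arguments in \cite{EFNT}, and insertion of low modes at discrete times is the data assimilation scheme of \cite{HOT}. Koch, R\"uland and Salo \cite{KRS} iterate a small gain of regularity to bound singular values and entropy numbers for finite dimensional equations with rough coefficients. Our lower entropy bound uses the Dirichlet quotient of Bardos and Tartar \cite{BT}. The recursion of Section \ref{sec:mlp} is a variant of those in \cite{HJKNW,HJK}, and the idea of emulating it by a network is from \cite{HJKN}.

\medskip\noindent
{\bf Organization of this paper.} Section \ref{sec:pre} collects notation and Gaussian tools. Section \ref{sec:fb} defines solutions and proves stability estimates. The scheme is analyzed in Section \ref{sec:scheme} and converted into a Deep-H-Onet in Section \ref{sec:nets}. The three main theorems are stated and proved in Section \ref{sec:main}.

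\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $|\cdot|$ for the norm of $H$ and of its products with $\R$. The norm of $L^p(\mu)$, for scalar or Hilbert valued functions, is $\norm{\cdot}_p$. For a random function, $\norm{\cdot}_2$ is the norm of $L^2(\mu\otimes\p)$. Functions are represented by jointly measurable versions. For $y\in\R$ and $V>0$ we put $[y]_V=\max(-V,\min(y,V))$. Constants $C,c>0$ may change from line to line. They may depend on $A,B,G,\psi,T,\tau$, but never on $\phi$ or $\eps$. Constants written $C_0$ depend only on $T$.

\subsection{Gaussian Calculus on Hilbert Spaces}

\begin{assumptions}\label{ass:AB}
There is an orthonormal basis $(e_k)_{k\ge1}$ of $H$ with $Ae_k=-a_ke_k$ and $Be_k=b_ke_k$, where $0<a_1\le a_2\le\cdots$ and $(b_k)$ is positive and bounded. For some $\kappa,d>0$ and $\epsilon_0\in(0,1)$,
\[
\#\{k:a_k\le y\}\sim\kappa\,y^{d/2}\quad(y\to\infty),\qquad\sum_kb_k^2\,a_k^{\epsilon_0-1}<\infty .
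\]
\end{assumptions}

An example is the Dirichlet Laplacian on a bounded domain of $\R^d$, with $B=(-A)^{-s}$, $s\ge0$ and $4s>d-2$. This allows trace class noise in every dimension, and space-time white noise for $d=1$.

\medskip

The following facts can be found in \cite{Bog,DZ}. Let $\mu$ be the Gaussian measure on $H$ under which the coordinates $\xi_k(x)=\sqrt{2a_k}\ip{x,e_k}/b_k$ are independent standard normal variables. It is invariant for the Ornstein--Uhlenbeck process $X^0$, the solution of \eqref{eq:fwd} with $G=0$, which has continuous paths in $H$. Let $h_i$ be the normalized Hermite polynomials. For a finitely supported multi-index $\alpha$ put
\[
h_\alpha=\prod_kh_{\alpha_k}(\xi_k),\qquad E_\alpha=\sum_k\alpha_ka_k .
\]
The $h_\alpha$ form an orthonormal basis of $L^2(\mu)$, and $\norm{h_\alpha}_4\le3^{|\alpha|/2}$ by hypercontractivity. The transition semigroup of $X^0$ is $P_s=e^{-s\Lambda}$, where $\Lambda h_\alpha=E_\alpha h_\alpha$. The closed operator $D=B^*\nabla=\sum_k\sqrt{2a_k}\,e_k\partial_{\xi_k}$ satisfies $\norm{Df}_2^2=2\norm{\Lambda^{1/2}f}_2^2$.

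Given independent standard normal variables $\gamma=(\gamma_k)$, define $\cM_s(x,\gamma)\in H$ by
\[
\xi_k(\cM_s(x,\gamma))=e^{-a_ks}\xi_k(x)+\sqrt{1-e^{-2a_ks}}\,\gamma_k .
\]
If $x$ has law $\mu$ and is independent of $\gamma$, then $\cM_s(x,\gamma)$ has law $\mu$. Mehler's formula and Gaussian integration by parts give
\begin{equation}\label{eq:mehler}
P_sf(x)=\E f(\cM_s(x,\gamma)),\qquad\ip{DP_sf(x),e_k}=\omega_k(s)\,\E\big[f(\cM_s(x,\gamma))\gamma_k\big],
\end{equation}
where
\begin{equation}\label{eq:omega}
\omega_k(s)=\Big(\frac{2a_k}{e^{2a_ks}-1}\Big)^{1/2}\le s^{-1/2}e^{-a_ks/2}.
\end{equation}
In particular, Bessel's inequality yields
\begin{equation}\label{eq:bessel}
|DP_sf|^2\le s^{-1}P_s(f^2).
\end{equation}

\subsection{A counting lemma}

Let $V_E$ be the span of $\{h_\alpha:E_\alpha\le E\}$. We denote by $\Pi_E$ the orthogonal projection onto $V_E$, and put $N(E)=\dim V_E$.

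\begin{lemma}\label{lem:count}
As $E\to\infty$ we have $\log N(E)\sim c_*E^{d/(d+2)}$, where
\begin{equation}\label{eq:cstar}
c_*=\Big(1+\frac2d\Big)\Big(\frac{\kappa d}2\,\Gamma\big(1+\tfrac d2\big)\,\zeta\big(1+\tfrac d2\big)\Big)^{2/(d+2)}.
\end{equation}
\end{lemma}
\begin{proof}
By dominated convergence, as $s\downarrow0$,
\[
\log\sum_\alpha e^{-sE_\alpha}=-\sum_k\log(1-e^{-sa_k})=\int_0^\infty\frac{\#\{k:a_k\le y/s\}}{e^y-1}\,dy\sim\kappa\,\Gamma(1+\tfrac d2)\zeta(1+\tfrac d2)\,s^{-d/2}.
\]
Kohlbecker's Tauberian theorem \cite{Koh} states that, for a nondecreasing $N$, the relation $\log\int e^{-sE}dN(E)\sim cs^{-\nu}$ implies $\log N(E)\sim(1+1/\nu)(\nu c)^{1/(1+\nu)}E^{\nu/(1+\nu)}$. Take $\nu=d/2$.
\end{proof}

For $a_k=k$ this is the Hardy--Ramanujan exponent $\pi\sqrt{2E/3}$.

\section{The Forward-Backward Stochastic System}\label{sec:fb}

\subsection{Assumptions for the model}

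\begin{assumptions}\label{ass:model}
The function $\psi\colon[0,T]\times H\times\R\times H\to\R$ is Borel and satisfies
\[
|\psi(t,x,y,z)-\psi(t,x,y',z')|\le L_1|y-y'|+L_2|z-z'| .
\]
The terminal condition ranges over a set $\cB$, and one of the following holds.
\begin{itemize}
\item[(a)] $G=0$, $\sup_t\norm{\psi(t,\cdot,0,0)}_4<\infty$, and $\cB$ is the unit ball of $L^2(\mu)$.
\item[(b)] $G\colon H\to H$ is Lipschitz, $\psi(\cdot,\cdot,0,0)$ is bounded, and $\cB$ is the set of Borel functions with $|\phi|\le1$.
\end{itemize}
\end{assumptions}

Case (a) also covers every bounded Borel drift $G$, since $\ip{G(x),z}$ can be made part of $\psi$. In case (a), $u$ is the mild solution constructed in the next subsection. In case (b) we set $u(t,x)=Y_t$, where $(X,Y,Z)$ solves \eqref{eq:fwd}--\eqref{eq:bwd} and $X$ is understood in the mild sense \cite{FT}. The proof of Lemma \ref{lem:drift} shows that the two definitions agree when both apply. Classical solutions are not required.

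\subsection{Mild solutions}

We treat both cases together by allowing a bounded drift and keeping track of its size. Let $G_0\colon H\to H$ be Borel, with $|G_0|\le R$ and $R\ge1$. In case (a) we take $G_0=0$ and $R=1$. \emph{Constants do not depend on $G_0$ or $R$.} We reverse time and put
\[
\cD f=(f,Df,\ip{G_0,Df}),\qquad\Psi\big(t,x,(y,z,y')\big)=\psi(T-t,x,y,z)+y' .
\]
The function $\Psi$ is Lipschitz on $\R\times H\times\R$ with constant $L=1+L_1+L_2$. By \eqref{eq:bessel},
\begin{equation}\label{eq:smooth}
\norm{\cD P_sf}_p\le C_0R\,s^{-1/2}\norm f_p\qquad(0<s\le2T,\ 2\le p\le\infty).
\end{equation}
For a given source $g$, consider the integral equation
\begin{equation}\label{eq:volterra}
U=g+\cK\Psi(U),\qquad\text{where}\quad(\cK f)(t)=\int_0^t\cD P_sf(t-s)\,ds
\end{equation}
and $\Psi(U)(t,x)=\Psi(t,x,U(t,x))$. We use the norms
\[
\tn f_{p,\nu}=\sup_{t\le T}\,t^\nu e^{-\beta t}\norm{f(t)}_p,\qquad\beta=\lambda R^2 .
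\]
Here $\lambda\ge1$ depends only on $L$ and $T$. It is fixed once, large enough for Lemma \ref{lem:volterra} and Proposition \ref{prop:mlp}.

\begin{lemma}\label{lem:volterra}
Let $\nu\in[0,3/4]$, and let $p\in\{2,4\}$, or $p=\infty$ in case (b). Then $\tn{\cK f}_{p,\nu}\le C_0\lambda^{-1/2}\tn f_{p,\nu}$. If $\tn g_{p,\nu}<\infty$, then \eqref{eq:volterra} has a unique solution with $\tn U_{p,\nu}<\infty$. It satisfies
\[
\tn U_{p,\nu}\le2\tn g_{p,\nu}+C,\qquad\tn{U-U'}_{p,\nu}\le2\tn{g-g'}_{p,\nu},
\]
where $U'$ is the solution with source $g'$.
\end{lemma}
\begin{proof}
Splitting the integral at $t/2$ gives
\[
t^\nu\int_0^te^{-\beta s}s^{-1/2}(t-s)^{-\nu}ds\le C_0\big(\beta^{-1/2}+t^{1/2}e^{-\beta t/2}\big)\le C_0\beta^{-1/2}.
\]
With \eqref{eq:smooth} this bounds $\cK$. For large $\lambda$ the map $U\mapsto g+\cK\Psi(U)$ contracts by the factor $1/2$, and the other claims follow.
\end{proof}

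For $\phi\in L^2(\mu)$ take $g(t)=\cD P_t\phi$ and $\nu=1/2$. Then $U=\cD v$, where $v\in C([0,T];L^2(\mu))$ is the unique \emph{mild solution} of
\begin{equation}\label{eq:v}
\partial_tv+\Lambda v=\Psi(\cD v),\qquad v(0)=\phi .
\end{equation}
In case (a) we define $u(t,\cdot)=v(T-t)$. The same construction applies from any initial time $t_0$.

\begin{lemma}\label{lem:stab}
Let $w$ be the difference of two mild solutions on $[t_0,t_0+s]\subset[0,T]$. Then, for a constant $C_1$,
\begin{align}
\norm{\cD w(t_0+s)}_2&\le CR\,s^{-1/2}e^{\beta s}\norm{w(t_0)}_2,\label{eq:stab1}\\
\norm{w(t_0+s)-P_sw(t_0)}_2&\le C_1R\,s^{1/2}e^{\beta s}\norm{w(t_0)}_2 .\label{eq:stab2}
\end{align}
Moreover, if $v_\sigma$ solves \eqref{eq:v} with initial value $P_\sigma\phi$, then
\begin{equation}\label{eq:stab3}
\norm{\cD(v-v_\sigma)(t)}_2\le CR\,e^{\beta T}t^{-3/4}\sigma^{1/4}\norm\phi_2 .
\end{equation}
\end{lemma}
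\begin{proof}
Estimate \eqref{eq:stab1} is Lemma \ref{lem:volterra} with $\nu=1/2$. The left side of \eqref{eq:stab2} is at most $L\int_{t_0}^{t_0+s}\norm{\cD w}_2$, so \eqref{eq:stab2} follows from \eqref{eq:stab1}. By the spectral theorem, $P_{t/2}(1-P_\sigma)$ has norm at most $C(\sigma/t)^{1/4}$ on $L^2(\mu)$. Hence $\norm{\cD P_t(\phi-P_\sigma\phi)}_2\le CRt^{-3/4}\sigma^{1/4}\norm\phi_2$, and Lemma \ref{lem:volterra} with $\nu=3/4$ gives \eqref{eq:stab3}.
\end{proof}

\subsection{The forward and backward processes}

In case (b) we take, for $R_0\ge1$,
\begin{equation}\label{eq:G0}
G_0(x)=\chi(|x|^2/R_0^2)\,G(x),\qquad\chi(y)=\min(1,(2-y)_+).
\end{equation}
This field is Lipschitz, and it is bounded by $R=CR_0$.

\begin{lemma}\label{lem:drift}
In case (b), $\norm{u(t,\cdot)-v(T-t)}_2\le Ce^{-cR_0^2}$ for all $t\in[0,T]$ and $\phi\in\cB$.
\end{lemma}
\begin{proof}
All processes start at time $t$ from a point of law $\mu$, independent of the noise.

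\textbf{Step 1.} We identify $v$. By Lemma \ref{lem:volterra} with $p=\infty$, we have $\norm{\Psi(\cD v)(s)}_\infty=O(s^{-1/2})$, so $v$ is bounded. Since $\int_0^\infty\norm{DP_sf}_2^2ds\le\norm f_2^2$, Minkowski's inequality gives $Dv\in L^2(0,T;L^2(\mu;H))$. Apply It\^o's formula to the finite Hermite sum $\Pi_Ev(T-s,X^0_s)$ and let $E\to\infty$. As $X^0$ is stationary, every term converges in $L^2(\p)$. Thus $(\bar Y_s,\bar Z_s)=(v,Dv)(T-s,X_s^0)$ satisfies
\[
\bar Y_s=\phi(X^0_T)+\int_s^T\psi(r,X^0_r,\bar Y_r,\bar Z_r)dr-\int_s^T\ip{\bar Z_r,dW_r-G_0(X_r^0)dr}.
\]
By Girsanov's theorem, $W-\int G_0(X^0)dr$ is a cylindrical Wiener process under an equivalent measure, and the initial point keeps the law $\mu$. Under this measure, $(X^0,\bar Y,\bar Z)$ solves \eqref{eq:fwd}--\eqref{eq:bwd} with $G_0$ in place of $G$. Since $\bar Y$ is bounded, It\^o's formula for $\bar Y^2$ and localization show that $\bar Z$ is still square integrable. By uniqueness, $v(T-t)$ is the solution function of the system with drift $G_0$.

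\textbf{Step 2.} Drive the systems with drifts $G$ and $G_0$ by the same noise. The forward processes agree up to $\mathfrak t=T\wedge\inf\{s:|X_s|\ge R_0\}$. The backward processes $Y$ and $\bar Y$ are bounded by a constant that does not depend on the drift. On $[t,\mathfrak t]$ they solve equations with the same driver, and $Y_{\mathfrak t}=\bar Y_{\mathfrak t}$ on $\{\mathfrak t=T\}$. The standard stability estimate for Lipschitz backward equations gives $\E|Y_t-\bar Y_t|^2\le C\,\p(\mathfrak t<T)$. By Gronwall's lemma, $\sup_s|X_s|\le C(1+\sup_s|X_s^0|)$. Fernique's theorem then gives $\p(\mathfrak t<T)\le Ce^{-cR_0^2}$.
\end{proof}

\section{Functional Numerical Scheme}\label{sec:scheme}

\subsection{The correction scheme}\label{sec:corr}

Fix an integer $n\ge1$, a level $E\ge1$ and a tolerance $\eta\in(0,1/5)$. Put
\[
\delta=\frac{\tau}{n+1},\qquad t_j=j\delta,\qquad m=nN(E),\qquad\Theta=[-2,2]^m\cap\frac{\eta}{\sqrt{N(E)}}\,\mathbb Z^m .
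\]
A vector $\theta\in\Theta$ has coordinates $\theta_{j,\alpha}$, with $0\le j<n$ and $E_\alpha\le E$. It defines the corrections $\pi_j=\sum_\alpha\theta_{j,\alpha}h_\alpha\in V_E$. Let $v^\theta$ be the function that starts from $v^\theta(0-)=0$, jumps by $\pi_j$ at time $t_j$ for $j<n$, and is otherwise a mild solution of the equation in \eqref{eq:v}. Equivalently, $\cD v^\theta$ solves \eqref{eq:volterra} with the source
\begin{equation}\label{eq:gtheta}
g^\theta(t)=\sum_{j<n,\ t_j\le t}\ \sum_{E_\alpha\le E}\theta_{j,\alpha}\,e^{-(t-t_j)E_\alpha}\,\cD h_\alpha .
\end{equation}
The family $(v^\theta)_{\theta\in\Theta}$ does not depend on $\phi$. Given a solution $v$ of \eqref{eq:v}, we select $\theta$ as follows.

\medskip
\begin{algorithm}[H]
Start with $v^\theta(0-)=0$\;
\For{$j=0,\dots,n-1$}{
Set $\Delta_j=v(t_j)-v^\theta(t_j-)$\;
For $E_\alpha\le E$, choose a grid value $\theta_{j,\alpha}$ within $\eta/\sqrt{N(E)}$ of $\int\Delta_jh_\alpha\,d\mu$\;
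Add $\pi_j$ to $v^\theta$ and continue the equation up to $t_{j+1}$\;
}
\caption{Correction of low modes}\label{alg}
\end{algorithm}
\medskip

\begin{prop}\label{prop:squeeze}
Suppose that $\norm\phi_2\le1$ and
\[
q:=e^{-E\delta}+C_1R\,\delta^{1/2}e^{\beta\delta}\le\tfrac12 .
\]
Then $\norm{\Delta_j}_2\le q^j+4\eta$ at each stage of Algorithm \ref{alg}. Its output belongs to $\Theta$, and
\[
\sup_{\tau\le t\le T}\norm{\cD(v-v^\theta)(t)}_2\le CR\,\delta^{-1/2}e^{\beta T}(q^n+\eta).
\]
\end{prop}
\begin{proof}
Let $w=v-v^\theta$ and $\Delta_n=w(t_n)$. Just after the correction at $t_j$,
\[
w(t_j)=(1-\Pi_E)\Delta_j+(\Pi_E\Delta_j-\pi_j),\qquad\norm{\Pi_E\Delta_j-\pi_j}_2\le\eta .
\]
Hence $\norm{w(t_j)}_2\le\norm{\Delta_j}_2+\eta$ and $\norm{P_\delta w(t_j)}_2\le e^{-E\delta}\norm{\Delta_j}_2+\eta$. By \eqref{eq:stab2},
\[
\norm{\Delta_{j+1}}_2\le q\norm{\Delta_j}_2+2\eta .
\]
As $\Delta_0=\phi$, induction gives $\norm{\Delta_j}_2\le q^j+4\eta$ for $j\le n$. In particular $|\theta_{j,\alpha}|\le1+5\eta\le2$. Finally, apply \eqref{eq:stab1} from the time $t_n=\tau-\delta$.
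\end{proof}

\subsection{Evaluation by a multilevel recursion}\label{sec:mlp}

We next evaluate the solution of \eqref{eq:volterra} at a random point. The weights in \eqref{eq:mehler} are unbounded and have infinitely many coordinates, so we truncate them in a way that depends on the level. For $i\ge1$ define
\[
\Xi^i_s(x,\gamma)=\Big(1,\ \sum_{a_k\le\lambda16^i}\omega_k(s)[\gamma_k]_{4^i}\,e_k,\ \ s^{-1/2}\big[\ip{G_0(x),z^i_s}\big]_{4^iR}\Big),\qquad z_s^i=\sqrt s\sum_{a_k\le\beta16^i}\omega_k(s)\gamma_ke_k .
\]
By Weyl's law there is an integer $M$ such that $M^i\ge256^i(1+\#\{k:a_k\le\lambda16^i\})$ for all $i\ge1$. Note that $M$ does not depend on $R$. This is the reason for carrying the drift as a separate component.

\begin{lemma}\label{lem:weights}
For $0<s\le2T$ we have $|\Xi_s^i|\le C_0R\,s^{-1/2}4^{-i}M^{i/2}$. Moreover,
\[
\norm{\E[f(\cM_s(\cdot,\gamma))\,\Xi^i_s(\cdot,\gamma)]-\cD P_sf}_2\le\mathfrak b_i(s)\norm f_2,
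\]
where $\mathfrak b_i(s)=C_0s^{-1/2}\big(R4^{-i}+e^{-\lambda16^is/2}+Re^{-\beta16^is/2}\big)$. In particular,
\[
\int_0^Te^{-\beta s}\mathfrak b_i(s)\,ds\le C_0\lambda^{-1/2}4^{-i}.
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:omega} and the choice of $M$. For the second we compare with \eqref{eq:mehler} at a fixed $x$. All the errors below carry the factor $(P_sf^2(x))^{1/2}$, whose norm in $L^2(\mu)$ is $\norm f_2$.

The first component is exact. In the second, the variables $\gamma_k-[\gamma_k]_{4^i}$ are independent and centred, with variance at most $3\cdot16^{-i}$. By Bessel's inequality, clipping costs at most $\sqrt3\,4^{-i}s^{-1/2}$, and the omitted modes cost at most $s^{-1/2}e^{-\lambda16^is/2}$. In the third, $\ip{G_0(x),z^i_s}$ is a centred Gaussian variable with variance at most $R^2$, so clipping changes it by at most $\sqrt3R4^{-i}$ in $L^2(\p)$. The omitted modes contribute a weight of norm at most $Rs^{-1/2}e^{-\beta16^is/2}$ in $L^2(\p)$. The integral bound follows from $\beta=\lambda R^2$.
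\end{proof}

Let $\varrho(s)=(\beta/\pi)^{1/2}s^{-1/2}e^{-\beta s}$, a probability density on $(0,\infty)$. Given a source $g$, we define random fields by $f_0=0$ and, for $r\ge1$,
\begin{equation}\label{eq:mlp}
\begin{aligned}
U_r(t,x)&=g(t,x)+\sum_{i=1}^{r-1}\ \operatorname*{Av}_{M^{r-i}}\Big[\mathbf 1_{s<t}\,(f_i-f_{i-1})\big(t-s,\cM_s(x,\gamma)\big)\,\frac{\Xi_s^{r-i}(x,\gamma)}{\varrho(s)}\Big],\\
f_r(t,x)&=\Psi(t,x,U_r(t,x)).
\end{aligned}
\end{equation}
Here $\operatorname{Av}_{S}$ is the average of $S$ independent samples. Each sample uses its own independent copies of $s\sim\varrho$, of $\gamma$, and of the fields $f_i$ and $f_{i-1}$.

\begin{prop}\label{prop:mlp}
Let $\tn g_{2,0}<\infty$, let $U$ solve \eqref{eq:volterra}, and put $f=\Psi(U)$. Then
\[
\tn{U_r-U}_{2,0}\le2^{-r}\tn f_{2,0}\qquad(r\ge1).
\]
\end{prop}
\begin{proof}
Write $\mathfrak e_i=\tn{f_i-f}_{2,0}$. The differences $\E f_i-\E f_{i-1}$ add up to $\E f_{r-1}$. Therefore $U_r-U$ is the sum of three kinds of terms.

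The first is $\cK(\E f_{r-1}-f)$. By Lemma \ref{lem:volterra}, its norm is at most $C_0\lambda^{-1/2}\mathfrak e_{r-1}$.

The second is, for each $i$, the mean of the $i$-th average minus $\cK(\E f_i-\E f_{i-1})$. By Lemma \ref{lem:weights}, its norm is at most $C_0\lambda^{-1/2}4^{i-r}(\mathfrak e_i+\mathfrak e_{i-1})$.

The third is, for each $i$, the $i$-th average minus its mean. We use the independence of the samples, the invariance of $\mu$ under $\cM_s$, and the bound on $|\Xi|$. The squared norm is at most
\[
C_0R^2\,16^{i-r}(\mathfrak e_i+\mathfrak e_{i-1})^2\int_0^\infty\frac{e^{-2\beta s}}{s\varrho(s)}\,ds=\frac{C_0\pi}{\lambda}\,16^{i-r}(\mathfrak e_i+\mathfrak e_{i-1})^2 .
\]
Altogether, for $\lambda$ large in terms of $L$ and $T$,
\[
\mathfrak e_r\le L\tn{U_r-U}_{2,0}\le\sum_{i=0}^{r-1}4^{i-r}\mathfrak e_i .
\]
By induction the right side is at most $2^{-r}\mathfrak e_0$. Since $L\ge1$ and $\mathfrak e_0=\tn f_{2,0}$, the claim follows.
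\end{proof}

Unfolding \eqref{eq:mlp} produces a rooted tree of depth less than $r$. Its number of nodes obeys $\mathfrak n_r\le1+\sum_{i=1}^{r-1}M^{r-i}(\mathfrak n_i+\mathfrak n_{i-1})$, with $\mathfrak n_0=0$. Hence $\mathfrak n_r\le(4M)^r$. A node $\iota$ carries a time $t_\iota$, a point $x_\iota$, and values satisfying
\begin{equation}\label{eq:node}
U_\iota=g(t_\iota,x_\iota)+\sum_{\iota'\text{ child of }\iota}c_{\iota'}f_{\iota'},\qquad f_\iota=\Psi(t_\iota,x_\iota,U_\iota).
\end{equation}
The coefficients have the form $\pm M^{-i}\Xi^i_s/\varrho(s)$. Lemma \ref{lem:weights} gives $|c_{\iota'}|\le Ce^{\beta(t_\iota-t_{\iota'})}$. Once all random variables are fixed, each coordinate of $x_\iota$ is an affine function of the same coordinate of $x$. If $x$ has law $\mu$, then so does each $x_\iota$, conditionally on the times.

\begin{lemma}\label{lem:tree}
Suppose that values $\tilde U_\iota,\tilde f_\iota$ satisfy \eqref{eq:node} up to errors of size $\rho$, at a node and at all its descendants. Then $|\tilde U_\iota-U_\iota|+|\tilde f_\iota-f_\iota|\le C^re^{\beta T}\rho$ at that node. In particular,
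\begin{equation}\label{eq:values}
\max_\iota\big(|U_\iota|+|f_\iota|\big)\le C^re^{\beta T}\max_\iota\big(|g(t_\iota,x_\iota)|+|\Psi(t_\iota,x_\iota,0)|\big).
\end{equation}
\end{lemma}
\begin{proof}
The numbers $y_\iota=e^{-\beta t_\iota}(|\tilde U_\iota-U_\iota|+|\tilde f_\iota-f_\iota|)$ satisfy $y_\iota\le C\rho+C\sum_{\iota'}y_{\iota'}$, with the sum over the children. Iterate, using the bounds on the depth and on the number of nodes. For \eqref{eq:values}, take $\tilde U=0$ and $\tilde f=0$.
\end{proof}

\section{Approximation Theorems and Deep-H-Onets}\label{sec:nets}

\subsection{Finite Dimensional Neural Networks}

All networks use the ReLU activation. Their \emph{size} is the total number of entries of their weight matrices and bias vectors. We use three facts.
\begin{itemize}
\item[(N1)] An acyclic arrangement of $S$ inputs, outputs and ReLU units can be written as a layered network of size at most $CS^3$, because $y=y_+-(-y)_+$. It is therefore enough to count units, and these add up when networks are combined. Clipping is represented exactly.
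\item[(N2)] Multiplication on $[-J,J]^2$ is approximated within $1/J$ by a network with $O(\log J)$ units \cite[Proposition 3]{Yar}.
\item[(N3)] If $E_\alpha\le E$, then $h_\alpha$ and $Dh_\alpha$ are approximated within $1/J$ on $\{|\xi_k|\le J\text{ for }a_k\le E\}$ by a network with $C(E\log J)^C$ units.
\end{itemize}
To see (N3), note that $|\alpha|\le E/a_1$. The three-term recurrence computes $h_\alpha$ with $O(E)$ multiplications. All intermediate values, and the amplification of errors, are bounded by $(CJ)^{CE}$, so (N2) applies. The nonzero coordinates of $Dh_\alpha$ are $\sqrt{2a_k\alpha_k}$ times Hermite polynomials of lower degree.

\subsection{Infinite Dimensional Neural Networks}

Following \cite{Castro}, a \emph{Deep-H-Onet} is a network in which an input from $H$ is replaced by its first finitely many coordinates in the basis $(e_k)$. An output in $H$ is assembled from finitely many coordinates in the same way. Real inputs and outputs are left unchanged.

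\begin{definition}
A Borel function $f(t,x,y,z)$ is \emph{tractable} if there is $c>0$ with the following property. For each integer $J\ge2$ and each $t\in[0,T]$ there is a Deep-H-Onet $f_{t,J}(x,y,z)$ of size at most $J^c$, with parameters Borel in $t$, such that
\[
\mu\Big\{x:\ \sup_{y,z}|f(t,x,y,z)-f_{t,J}(x,y,z)|>1/J\Big\}\le1/J .
\]
The supremum is over $|y|\le J$ and $z=\sum_{k\le J}z_ke_k$ with $|z_k|\le J$.
\end{definition}

\begin{assumptions}\label{ass:tract}
The functions $\psi$ and $(x,z)\mapsto\ip{G(x),z}$ are tractable.
\end{assumptions}

\begin{remark}\label{rem:tract}
We have $\int\sum_{k>K}\ip{x,e_k}^2d\mu\le Ca_K^{-\epsilon_0}$, which decays algebraically in $K$. With (N2), this shows that $|x|^2$ is tractable. Hence, under Assumptions \ref{ass:tract}, so is $\ip{G_0(x),z}$ for the field \eqref{eq:G0}, with an exponent independent of $R_0$.

By piecewise linear interpolation, every Lipschitz function of $(t,|x|,y,|z|)$ is tractable. For the Dirichlet Laplacian on $H=L^2(0,1)$ and a Lipschitz function $F\colon\R\to\R$, the function $\int_0^1F(x(s))z(s)ds$ is tractable, by spectral truncation, quadrature and interpolation of $F$. So Theorem \ref{MT1} below applies to the equation $dX=(\Delta X+F(X))dt+dW$ with space-time white noise and, for instance, the Hamiltonian $\psi=-|z|$.
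\end{remark}

In the rest of this section, $\eps$ is small, $\ell=\log(1/\eps)$, and the parameters of Section \ref{sec:corr} satisfy
\begin{equation}\label{eq:regime}
R^2+E+n+\log(1/\eta)\le C\ell .
\end{equation}
A quantity is called \emph{polynomial} if it is at most $\eps^{-C}$. Thus $e^{\beta T}$, $N(E)$, $m$ and $\log|\Theta|$ are polynomial. So is $C^r$ when $r=O(\ell)$.

\begin{prop}\label{prop:net}
Under Assumptions \ref{ass:tract}, for each $t\in[0,T]$ there is a Deep-H-Onet $\Phi\colon\R^m\times H\to\R\times H$ of polynomial size such that
\[
\norm{\Phi(\theta,\cdot)-(v^\theta,Dv^\theta)(t)}_2\le\eps\qquad\text{for all }\theta\in\Theta .
\]
\end{prop}
\begin{proof}
\textbf{Step 1.} By hypercontractivity, $\norm{\cD h_\alpha}_4\le Re^{CE}$ when $E_\alpha\le E$. By \eqref{eq:gtheta} and Lemma \ref{lem:volterra}, the $L^4$ norms of $g^\theta$, of $U^\theta=\cD v^\theta$ and of $\Psi(U^\theta)$ are polynomial, uniformly in time and in $\theta$. Proposition \ref{prop:mlp} provides $r=O(\ell)$ such that the recursion with source $g^\theta$ satisfies
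\[
\norm{U_r(t)-U^\theta(t)}_2\le\eps/8\qquad(\theta\in\Theta).
\]
The $H$-components of all the $U_\iota$, and all the vectors $z_s^i$, lie in the span of $e_1,\dots,e_K$, where $K=\#\{k:a_k\le E+\beta16^r\}$ is polynomial.

\textbf{Step 2.} For a realization of the tree and an integer $J$, we build a network with inputs $(\theta,x)$ by following \eqref{eq:node}. The coordinates of $x_\iota$ are affine in $x$. The first two components of each $c_{\iota'}$ are constants. The third is a constant times a clipped value of $\ip{G_0(x_\iota),z_s^i}$. Hence the only operations that are not represented exactly are the functions $h_\alpha$, $Dh_\alpha$, $\psi$ and $\ip{G_0(\cdot),\cdot}$, the products with $\theta_{j,\alpha}$, and the products in the third component of $c_{\iota'}f_{\iota'}$. We replace each of them by its network of accuracy $1/J$. If $J$ is polynomial, then so is the size, by (N1).

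Let $\rho\in(0,1)$ with $1/\rho$ polynomial. We claim that, for a suitable polynomial $J$ and each fixed $\theta$, the output is within $\rho$ of $U_r(t,x)$ outside an event of $(\mu\otimes\p)$-measure $\rho$.

Indeed, Markov's inequality, a union bound and \eqref{eq:values} give a polynomial $J_0\ge K+4^rR$ with the following property. Outside an event of measure $\rho/2$, the quantities $|\xi_k(x_\iota)|$ and $|\gamma_k|$ for $k\le K$, as well as $|\cD h_\alpha(x_\iota)|$, $|g^\theta(t_\iota,x_\iota)|$, $|U_\iota|$ and $|f_\iota|$, are at most $J_0$ throughout the tree. Take $J\ge2J_0$. Outside a further event of measure $2(4M)^r/J$, the networks for $\psi$ and $\ip{G_0,\cdot}$ have accuracy $1/J$ at every $x_\iota$. Now proceed from the leaves to the root. As long as the computed values are within $1$ of the exact ones, every subnetwork is used within its range. So \eqref{eq:node} holds up to errors $\eps^{-C}/J$, where $C$ does not depend on $J$. For a large enough polynomial $J$, Lemma \ref{lem:tree} shows that the computed values are within $\rho$ of the exact ones. This closes the induction and proves the claim.

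\textbf{Step 3.} From now on we keep only the first two components. Let $\mathcal T$ clip every coordinate at a level $V$. This map is $1$-Lipschitz. For a polynomial $V$,
\[
\norm{\mathcal TU^\theta(t)-U^\theta(t)}_2\le\norm{U^\theta(t)}_4^2/V\le\eps/8 .
\]
Let $\Phi'$ be the network of Step 2 followed by $\mathcal T$. Both $\Phi'$ and $\mathcal TU_r$ are bounded by $V'=V\sqrt{K+1}$. Therefore, in $L^2(\mu\otimes\p)$,
\[
\norm{\Phi'(\theta,\cdot)-U^\theta(t)}_2\le\rho+2V'\sqrt\rho+\eps/8+\eps/8\le\eps/2
\]
for a suitable $\rho$ with $1/\rho$ polynomial.

\textbf{Step 4.} Let $\Phi$ be the average of $S$ independent copies of $\Phi'$. For a fixed $\theta$, the $L^2(\mu)$ errors of the copies are independent, have mean at most $\eps/2$, and are bounded by a polynomial $V''$. The error of $\Phi$ is at most their average. By Hoeffding's inequality, it exceeds $\eps$ with probability at most $\exp(-S\eps^2/(2V''^2))$. Since $\log|\Theta|$ is polynomial, a polynomial $S$ makes the sum of these probabilities over $\Theta$ smaller than $\eps$. Any realization outside the exceptional event is the required network.
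\end{proof}

It remains to carry out Algorithm \ref{alg}. We assign unit \emph{cost} to an elementary operation on real numbers, to a Gaussian draw, to drawing a point from $\mu$ or from the law of $\cM_s(x,\gamma)$, to reading a coordinate, and to an evaluation of $\phi$, $\psi$ or $\ip{G_0(x),z}$.

\begin{prop}\label{prop:train}
Let $q\le1/2$, $\norm\phi_2\le1$, and let $\sigma\in(0,T]$ with $1/\sigma$ polynomial. There is a randomized procedure of polynomial cost that, with probability at least $1-\eps$, returns a valid output of Algorithm \ref{alg} for the solution $v_\sigma$.
\end{prop}
\begin{proof}
Let $1/\rho$ be polynomial, and let $x$ have law $\mu$. We first show that $v^\theta(t,x)$ and $v_\sigma(t,x)$ can be computed within $\rho$, with probability at least $1-\rho$, at polynomial cost. For $v^\theta$ this follows from Proposition \ref{prop:mlp} and Markov's inequality. The value $v^\theta(t_j-)$ is obtained by setting $\pi_j,\pi_{j+1},\dots$ to zero.

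For $v_\sigma$ the source is $g(t)=\cD P_{t+\sigma}\phi$. Its norm is polynomial, so Proposition \ref{prop:mlp} applies again with $r=O(\ell)$. At each node we replace $g(t_\iota,x_\iota)$ by an average of samples of
\[
\phi(\cM_s(x_\iota,\gamma))\,\Xi^i_s(x_\iota,\gamma),\qquad s=t_\iota+\sigma .
\]
By Lemma \ref{lem:weights}, some $i=O(\ell)$ and polynomially many samples make the $L^2$ error smaller than any prescribed power of $\eps$. Markov's inequality, a union bound over the nodes and Lemma \ref{lem:tree} complete this part.

Suppose now that the stages before $j$ were successful, so that $\norm{\Delta_j}_2\le2$. Draw $S$ new independent points from $\mu$, and estimate $\int\Delta_jh_\alpha d\mu$ by the empirical mean of $\Delta_j\,[h_\alpha]_V$. The bias is at most $2\norm{h_\alpha}_4^2/V$, and the variance is at most $4V^2/S$. Using the computed values of $\Delta_j$ adds an error of at most $2\rho V$, except with probability $2S\rho$. Choose $V$, then $S$, then $1/\rho$ polynomial and large enough. Then all $N(E)$ estimates are within $\eta/(2\sqrt{N(E)})$ of their targets, except with probability $\eps/n$. Rounding to the nearest grid value completes stage $j$.
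\end{proof}

\section{Main Results}\label{sec:main}

Throughout this section, Assumptions \ref{ass:AB} and \ref{ass:model} hold, $\tau\in(0,T]$ is fixed, and $\ell=\log(1/\eps)$.

\begin{theorem}\label{MT1}
Under Assumptions \ref{ass:tract} there is $C>0$ such that the following holds for all small $\eps$. There are a finite set $\Theta\subset[-2,2]^m$ with
\begin{equation}\label{eq:bits}
m+\log|\Theta|\le\exp\big(C\,(\ell/\tau)^{d/(d+2)}\big)=\eps^{-o(1)},
\end{equation}
and, for each $t\in[0,T-\tau]$, a Deep-H-Onet $(\hat u_t,\hat z_t)\colon\R^m\times H\to\R\times H$ of size at most $\eps^{-C}$, such that every $\phi\in\cB$ admits $\theta\in\Theta$ with
\[
\sup_{t\le T-\tau}\norm{u(t,\cdot)-\hat u_t(\theta,\cdot)}_2\le\eps .
\]
A randomized algorithm of cost at most $\eps^{-C}$, which uses $\phi$ only through point values, finds such a $\theta$ with probability at least $1-\eps$.

In case (a), the constant in \eqref{eq:bits} can be taken to be $c_*+o(1)$, and the same $\theta$ satisfies $\sup_{t\le T-\tau}\norm{B^*\nabla u(t,\cdot)-\hat z_t(\theta,\cdot)}_2\le\eps$.
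\end{theorem}

\begin{proof}
It suffices to reach the accuracy $4\eps$.

\textbf{Step 1: parameters in case (a).} Here $R=1$. Put
\[
\eta=\eps/\ell,\qquad\ell'=\log(1/\eta),\qquad n=\Big\lceil\frac{4\ell'}{\log\ell'}\Big\rceil,\qquad E=\delta^{-1}\log\big(2\ell'^{1/4}\big).
\]
Then $e^{-E\delta}=\frac12\ell'^{-1/4}$ and $\delta^{1/2}=o(\ell'^{-1/4})$. For small $\eps$ we get $q\le\ell'^{-1/4}\le1/2$, and so $q^n\le\eta$. The error in Proposition \ref{prop:squeeze} is at most $C\sqrt n\,\eta\le\eps$. Moreover,
\[
E=\frac{n+1}{\tau}\Big(\log2+\frac14\log\ell'\Big)=(1+o(1))\,\frac\ell\tau .
\]
Since $m+\log|\Theta|\le C\ell^2N(E)$, Lemma \ref{lem:count} gives \eqref{eq:bits} with the constant $c_*+o(1)$.

\textbf{Step 2: parameters in case (b).} Take $R_0=C\sqrt\ell$, so that the error in Lemma \ref{lem:drift} is at most $\eps$. Then $\beta=O(\ell)$. Put $n=\lceil C'\ell\rceil$, $\eta=2^{-n}$ and $E=\delta^{-1}\log4$. If $C'$ is large, then $R^2\delta$ is small, so that $q\le1/2$. After enlarging $C'$, the error in Proposition \ref{prop:squeeze} is at most $CR\sqrt n\,e^{\beta T}2^{-n}\le\eps$. As $E=O(\ell)$, Lemma \ref{lem:count} gives \eqref{eq:bits}.

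\textbf{Step 3: conclusion.} In both cases \eqref{eq:regime} holds. Let $(\hat u_t,\hat z_t)$ be the network of Proposition \ref{prop:net} at time $T-t\ge\tau$. By \eqref{eq:stab3}, there is $\sigma$ with $1/\sigma$ polynomial such that $\cD v_\sigma$ is within $\eps$ of $\cD v$ on $[\tau,T]$. Let $\theta$ be an output of Algorithm \ref{alg} for $v_\sigma$. Proposition \ref{prop:train} finds one at polynomial cost. In the chain
\[
u(t,\cdot),\qquad v(T-t),\qquad v_\sigma(T-t),\qquad v^\theta(T-t),\qquad\hat u_t(\theta,\cdot),
\]
consecutive terms differ by at most $\eps$. In case (a) the first two terms coincide, and the other three estimates also control the gradients.
\end{proof}

The next theorem shows that \eqref{eq:bits} is optimal. It does not use Assumptions \ref{ass:tract}. In case (a), let
\[
\mathcal S_\tau=\{u(T-\tau,\cdot):\phi\in\cB\}.
\]
Let $\mathcal H(\eps)$ be the binary logarithm of the least number of balls of radius $\eps$ in $L^2(\mu)$ that cover $\mathcal S_\tau$.

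\begin{theorem}\label{MT2}
In case (a), put $\tau_*=\int_0^\tau e^{2L_2^2s}ds$. As $\eps\to0$,
\[
(c_*+o(1))\Big(\frac\ell{\tau_*}\Big)^{d/(d+2)}\le\log\mathcal H(\eps)\le(c_*+o(1))\Big(\frac\ell\tau\Big)^{d/(d+2)} .
\]
If $\psi$ does not depend on $z$, we may take $L_2=0$. Then $\tau_*=\tau$, and \eqref{eq:law} holds.
\end{theorem}

\begin{proof}
\textbf{Step 1: upper bound.} With the parameters of Step 1 of the previous proof, Proposition \ref{prop:squeeze} shows that the balls of radius $\eps$ around $v^\theta(\tau)$, $\theta\in\Theta$, cover $\mathcal S_\tau$.

\textbf{Step 2: lower bound.} Let $E\ge1$. By comparing volumes, the unit ball of $V_E$ contains $2^{N(E)}$ points at mutual distances at least $1/2$. Let $w$ be the difference of the solutions of \eqref{eq:v} that start from two of them. Then
\[
\partial_tw+\Lambda w=f,\qquad\norm f_2\le L_1\norm w_2+L_2\norm{Dw}_2 .
\]
By Lemma \ref{lem:volterra} with $\nu=0$, the function $f$ is bounded in $L^2(\mu)$. Since $w(0)\in V_E$, it follows that $\partial_tw$ and $\Lambda w$ belong to $L^2(0,T;L^2(\mu))$. As long as $w\ne0$, the quotient $Q=\norm{\Lambda^{1/2}w}_2^2/\norm w_2^2$ is therefore locally absolutely continuous, and
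\[
Q'=\frac{2\ip{f,(\Lambda-Q)w}_{L^2(\mu)}-2\norm{(\Lambda-Q)w}_2^2}{\norm w_2^2}\le\frac{\norm f_2^2}{2\norm w_2^2}\le\frac{(L_1+L_2\sqrt{2Q})^2}{2}\le L_1^2+2L_2^2Q .
\]
As $Q(0)\le E$, we obtain $Q(t)\le(E+L_1^2T)e^{2L_2^2t}$. We also have $(\log\norm w_2)'\ge-Q-L_1-L_2\sqrt{2Q}$. Hence $w$ never vanishes, and
\[
\norm{w(\tau)}_2\ge\tfrac12\exp\big(-E\tau_*-C\sqrt E\big).
\]
For $E=(\ell-\ell^{2/3})/\tau_*$ and small $\eps$, this exceeds $2\eps$. Thus $\mathcal H(\eps)\ge N(E)$, and Lemma \ref{lem:count} concludes the proof.
\end{proof}

For $\psi=0$, the space $V_{\ell/\tau}$ approximates $\mathcal S_\tau$ within $\eps$ and has dimension $\eps^{-o(1)}$. A nonlinearity destroys this, although it leaves the order of $\log\mathcal H(\eps)$ unchanged.

\begin{theorem}\label{MT3}
There is a bounded, Lipschitz and tractable nonlinearity $\psi(y,z)$ with the following property in case (a). If $\eps$ is small and $V\subset L^2(\mu)$ is a linear space with $\operatorname{dist}(f,V)\le\eps$ for all $f\in\mathcal S_\tau$, then
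\[
\dim V\ge\exp\big(c\,\ell^{1+d/2}\big).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: explicit solutions.} Define $\Upsilon\colon\R\to\R$ by $\Upsilon(0)=0$, $\Upsilon'(0)=1$ and $\Upsilon''(y)=(1-|y-1|)_+$. Then $1\le\Upsilon'\le2$, and $\Upsilon(y)=y+y_+^3/6$ for $y\le1$. Put
\[
\psi(y,z)=-\frac12\,\frac{\Upsilon''}{(\Upsilon')^2}\big(\Upsilon^{-1}(y)\big)\,\min(|z|^2,1).
\]
This function is bounded and Lipschitz, and it is tractable by Remark \ref{rem:tract}.

Let $\rho=\eps^{1/10}$, and let $K$ be the largest odd integer with $a_K\le\ell/(20\tau)$. Then $K$ is of order $\ell^{d/2}$. For a unit vector $\vartheta\in\R^K$ put
\[
w(t)=\rho\sum_{k\le K}e^{a_k(\tau-t)}\vartheta_k\xi_k,\qquad v=\Upsilon(w).
\]
Since $\partial_tw+\Lambda w=0$, the chain rule gives $\partial_tv+\Lambda v=-\frac12\Upsilon''(w)|Dw|^2$. For small $\eps$ we have $|Dv|\le2\sqrt{2a_K}\,\eps^{1/20}\le1$ and $\norm{v(0)}_2\le2\eps^{1/20}\le1$. Hence $v$ solves \eqref{eq:v}, and $\Upsilon(\rho\,\vartheta\cdot\xi)\in\mathcal S_\tau$.

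\textbf{Step 2: a high Hermite coefficient.} Let $n$ be an even integer in $[\eps^{-1/10},2\eps^{-1/10}]$, and let $\gamma$ be a standard normal variable. Four integrations by parts give
\[
\E\big[\tfrac16\gamma_+^3\,h_n(\gamma)\big]=\frac{h_{n-4}(0)}{\sqrt{2\pi\,n(n-1)(n-2)(n-3)}},\qquad\text{and}\qquad h_{2j}(0)^2=\binom{2j}{j}4^{-j}\ge\frac1{2j+1}.
\]
The function $\Upsilon(y)-y-y_+^3/6$ vanishes for $y\le1$ and is $O(|y|^3)$. Therefore $c_n=\E[\Upsilon(\rho\gamma)h_n(\gamma)]$ satisfies
\[
|c_n|\ge c\rho^3n^{-5/2}-Ce^{-1/(8\rho^2)}\ge c\,\eps^{11/20}\ge2\eps .
\]

\textbf{Step 3: counting dimensions.} The projection of $\Upsilon(\rho\,\vartheta\cdot\xi)$ onto the $n$-th Wiener chaos is $c_nH_\vartheta$, where $H_\vartheta=h_n(\vartheta\cdot\xi)$. These functions satisfy $\int H_\vartheta H_{\vartheta'}d\mu=(\vartheta\cdot\vartheta')^n$. We may assume that $V$ is finite dimensional. Let $\Pi$ be the orthogonal projection onto the image of $V$ in this chaos. Each $H_\vartheta$ is within $1/2$ of that image, so $\norm{\Pi H_\vartheta}_2^2\ge3/4$.

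Let $S=\int H_\vartheta\otimes H_\vartheta\,d\vartheta$, with $d\vartheta$ the uniform probability on the sphere. Then
\[
\tfrac34\le\operatorname{tr}(\Pi S)\le\sqrt{\dim V}\,\norm S_{\mathrm{HS}}.
\]
By the formula for the moments of a coordinate on the sphere,
\[
\norm S_{\mathrm{HS}}^2=\iint(\vartheta\cdot\vartheta')^{2n}d\vartheta\,d\vartheta'=\prod_{i=0}^{(K-3)/2}\frac{2i+1}{2n+2i+1}\le\Big(\frac K{2n}\Big)^{(K-1)/2}.
\]
Hence $\dim V\ge\frac9{16}(2n/K)^{(K-1)/2}\ge\exp(c\,\ell^{1+d/2})$.
\end{proof}

\subsection{Comments}

\begin{itemize}
\item In \cite{Castro}, errors are measured along the forward process. Let $G=0$, and start $X$ at time $0$ from a point $x_0$ with $\sum_k\xi_k(x_0)^2<\infty$. For $t>0$, the law of $X_t$ has a density with respect to $\mu$ that is bounded by $e^{\frac12\sum_k\xi_k(x_0)^2}\prod_k(1-e^{-2a_kt})^{-1/2}$. So Theorem \ref{MT1} also holds in that norm.

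\item The restriction to $\tau>0$ is necessary, because $u(T,\cdot)=\phi$ is arbitrary. Some hypothesis such as Assumptions \ref{ass:tract} is needed too. For any sufficiently smooth functional $f$, the function $u=(T-t)f$ solves \eqref{eq:pde} with $G=0$, $\phi=0$ and $\psi=f+(T-t)\Lambda f$. The eigenvalues must also grow. If $G=0$, $\psi=0$ and $\phi=\xi_k$, then a Deep-H-Onet that reads fewer than $k$ coordinates has error at least $e^{-\tau a_k}$. Polynomial size therefore forces $a_k\ge c\log k$.

\item Our setting is narrower than that of \cite{Castro} as regards the forward equation. It is parabolic, the noise is additive and commutes with $A$, and the drift lies in the range of $B$. Multiplicative noise and wave equations are not covered. We have not optimized the exponent $C$, and we make no claim about training by gradient descent. We also leave open whether $\tau_*$ can be replaced by $\tau$ in Theorem \ref{MT2} for every gradient dependent $\psi$.
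\end{itemize}

\end{document}
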